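\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Prec}{\mathit{Prec}}
\newcommand{\Rec}{\mathit{Recall}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Extrapolation Horizon of Pairwise Entity Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entity resolution system can be nearly perfect on a labeled hold-out set and still collapse on the full dataset, because false matches chain together. We determine how far a hold-out can be trusted. We give a lower confidence bound on the pairwise precision of connected components on $n$ entities, computed from a random hold-out of $m$ entities alone. It is valid for every dataset and match function, given caps on entity size and on false matches per record. We then show that no valid bound reaches further. Let false matches follow any inhomogeneous random graph with bounded kernel, and let $n_c$ be the size at which the collapse really occurs. If $\log(n/m)=o(\sqrt{\log n})$, our bound is asymptotically exact for $n\le(1-\varepsilon)\sqrt{mn_c}$. For $n\ge(1+\varepsilon)\sqrt{mn_c}$, no valid bound can reliably report any fixed positive precision. For polynomially small hold-outs we find the exact exponents. In particular, a flawless hold-out certifies $m^{4/3+o(1)}$ entities and no more.
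\end{abstract}

\section{Introduction}
Entity resolution (ER) groups the records of a dataset by the person, product or other entity they describe. A standard design applies a match function to pairs of records and outputs the connected components of the matches. It is tuned on a small labeled hold-out set and then deployed on much more data.

Barnes, Miller and Dubrawski \cite{BMD} showed why this is dangerous. As entities are added, false matches link into chains, and the chains eventually snowball into one large cluster. They bounded pairwise precision and recall in terms of validation performance. Their precision bound, however, contains the number of pairs that the system outputs \emph{on the large dataset}. It detects a snowball once that dataset has been resolved. It does not say what the hold-out can guarantee beforehand.

One might expect a hold-out of $m$ entities to support guarantees almost up to the size $n_c$ at which the snowball forms. Table~\ref{tab:regimes} shows what is true. Guarantees stop at the geometric mean $\sqrt{mn_c}$.

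\begin{table}[h]
\centering
\caption{The three regimes, in the model of Section~\ref{sec:optimal} with $\log(n/m)=o(\sqrt{\log n})$}
\label{tab:regimes}
\begin{tabular}{|l|l|l|}\hline
Deployed size & True precision & Reliably certifiable precision\\ \hline
$n<\sqrt{mn_c}$ & bounded away from $0$ & the true value\\ \hline
$\sqrt{mn_c}<n<n_c$ & bounded away from $0$ & $0$\\ \hline
$n>n_c$ & tends to $0$ & $0$\\ \hline
\end{tabular}
\end{table}

The intuition is as follows. There are $O(n)$ true pairs, so one wrong cluster of somewhat more than $\sqrt n$ entities ruins precision. A chain of that length leaves about $\sqrt n(m/n)^k$ chains of length $k$ in the hold-out. Harmless false matches leave about $m(m/n_c)^k$. The dangerous chain stands out above the fluctuations of the harmless ones, at some length, exactly when $(m/n)^2>m/n_c$.

We contribute the following.
\begin{enumerate}
\item Certified Performance Bounds: finite-sample lower bounds on pairwise precision and recall that use only the hold-out and need no model of the data (Theorem~\ref{thm:cert}).
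\item Optimal Horizon: the sharp threshold $\sqrt{mn_c}$. It holds for each population in the model separately, and the bound attains it without knowing the population or $n_c$ (Theorem~\ref{thm:mean}).
\item Scope of the Limit: the exact exponents for polynomially small hold-outs (Theorem~\ref{thm:poly}), and a proof that assuming i.i.d.\ entities cannot move the limit beyond a constant times $\sqrt{mn_c}$ (Theorem~\ref{thm:iid}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:bounds} derives the bounds, and Section~\ref{sec:optimal} proves their optimality. Section~\ref{sec:examples} works out two consequences.

\section{Related Work}\label{sec:related}
Benjelloun et al.\ \cite{Swoosh} formalized pairwise match and merge systems. Within that framework, Barnes et al.\ \cite{BMD} singled out connected components as optimal for their bounds, and it is the system we study. The effect of dataset size on match thresholds was explored in \cite{DN}, and collapses on large benchmarks are reported in \cite{Pavani}. When the full dataset is available, performance can be estimated by labeling sampled pairs \cite{OASIS} or clusters \cite{Binette}. Accuracy has also been extrapolated in the number of classes of a classifier \cite{Zheng}, where errors do not chain. We know of no earlier confidence bound for ER precision from the hold-out alone, or of a threshold for the existence of one.

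Inference from a sampled induced subgraph goes back to Frank \cite{Frank}. Klusowski and Wu \cite{KWcc,KWmotif} obtained minimax rates for counting components of chordal graphs and for counting fixed motifs. They identified high degrees and long cycles as obstacles, and the coupling in Theorem~\ref{thm:poly} is related to their comparison of one cycle with two. Pairwise precision differs from these quantities because a vanishing fraction of the vertices can control it.

Our populations are the inhomogeneous random graphs of Bollob\'as, Janson and Riordan \cite{BJR}. The second moment method for a planted path is due to Massouli\'e, Stephan and Towsley \cite{MST}, who treat a fully observed Erd\H{o}s--R\'enyi graph. The use of disjoint occurrence to control the largest cluster follows Hutchcroft \cite{Hutch}. We also use Horvitz--Thompson weighting \cite{HT} and two standard facts about independent Bernoulli($p$) coordinates.
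\begin{enumerate}
\item BK inequality \cite{BK}: an increasing event of probability $q$ occurs on $r$ pairwise disjoint sets of coordinates with probability at most $q^r$.
\item Efron--Stein inequality \cite{BLM}: $\Var X\le p(1-p)\sum_i\E(D_iX)^2$, where $D_iX$ is the change in $X$ when coordinate $i$ is switched from $0$ to $1$.
\end{enumerate}

\section{Certified Lower Bounds of Performance}\label{sec:bounds}
The dataset is fixed and arbitrary. It has $n\ge3$ entities, each with at most $s$ records. Each entity enters the hold-out independently with probability $p=m/n$, together with all its records. We see the true labels and all match decisions inside the hold-out. The match function is a black box, so we see this structure only up to isomorphism. We use the following notation.

\begin{description}
\item[Fragment] A maximal set of records of one entity that is connected by matches inside that entity. Fragment $u$ has $w(u)$ records.
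\item[$G$] The graph on fragments, with a \emph{link} between two fragments if some of their records match. Every link is a false match.
\item[$H$, $t$] The subgraph of $G$ induced by the hold-out, and the factor $t=n/m$.
\item[$R$, $S$] The record pairs placed together by connected components, and by the truth. Thus $\Prec=|R\cap S|/|R|$ and $\Rec=|R\cap S|/|S|$, with $0/0=1$.
\item[$A$] The number of record pairs lying inside a fragment.
\item[$Z$] The sum of $w(u)w(v)$ over unordered pairs of distinct fragments connected in $G$. Thus $|R|=A+Z$ and $|R\cap S|\ge A$.
\item[$Z_k$] The part of $Z$ from pairs at distance at most $k-2$.
\item[$N_k$] The number of fragment pairs at distance exactly $k-1$.
\end{description}

A dataset is \emph{$\Delta$-bounded} if $G$ has maximum degree at most $\Delta$, where $\Delta\ge1$. Some such condition is necessary, since one record that matches everything is missed with probability $1-p$. A function $L$ of the hold-out is a \emph{$\delta$-valid bound} if $\PP(L>\Prec)\le\delta$ for every $\Delta$-bounded dataset. It may depend on $n,m,s,\Delta$ and $\delta\in(0,1)$.

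The difficulty is to bound $Z$ from above, although long paths of $G$ almost never survive in $H$. We first reduce to short paths.

\begin{lemma}\label{lem:split}
For every $k\ge2$, $\;Z\le Z_k+2s^2N_k^2$.
\end{lemma}
\begin{proof}
A fragment at finite distance at least $k-1$ from another is at distance exactly $k-1$ from some fragment. There are at most $2N_k$ such fragments. They form at most $2N_k^2$ pairs, each of weight at most $s^2$.
\end{proof}

Even short paths can be badly undercounted if many of them pass through a few unsampled entities. The next lemma shows that the hold-out can check this itself. Put
\[
b=\lceil\log^2n\rceil,\qquad r=\lceil 5\delta^{-1}\log(sn)\rceil,\qquad M=rs\Delta b^2,\qquad \Lambda=2sb^2M^2/\delta .
\]
Let $\mathcal E$ be the event that every component of $H$ has fewer than $b$ fragments.

\begin{lemma}\label{lem:var}
Suppose the dataset is $\Delta$-bounded and $\PP(\mathcal E)\ge\delta$. Let $\Gamma$ be a family of paths of $G$ with at most $b$ vertices each, containing at most one path for each pair of endpoints. Let $X=\sum_{\gamma\in\Gamma}c_\gamma\mathbf 1\{\gamma\subseteq H\}$ with $c_\gamma\in[0,1]$. Then
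\[
\Var X\le sbM^2(\E X+1).
\]
Moreover, with probability at least $1-\delta/(2b)$,
\begin{equation}\label{eq:U}
\E X\le U(X),\qquad\text{where } U(x)=\bigl(\sqrt{x+1}+\sqrt\Lambda\bigr)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Call a connected set of $b$ fragments of $H$ a witness. A witness exists with probability at most $1-\delta$. By the BK inequality, there are $r$ witnesses on pairwise disjoint sets of entities with probability at most $(1-\delta)^r\le(sn)^{-5}$.

Suppose there are not. Take a maximal entity-disjoint family of witnesses and delete all fragments of its entities. At most $rbs$ fragments are deleted, and every remaining piece has fewer than $b$ fragments. A component of $H$ is either a single piece, or consists of deleted fragments and pieces adjacent to them. Its size is therefore at most $rbs(1+\Delta(b-1))\le M$.

Let $X_i$ be the contribution to $X$ of the surviving paths that meet entity $i$. Then $\E X_i^2=p\,\E(D_iX)^2$, so $\Var X\le\E\sum_iX_i^2$. Always $\sum_iX_i\le bX$. If all components have size at most $M$, then $X_i\le sM^2$, and so $\sum_iX_i^2\le sbM^2X$. The other case contributes at most $n(sn)^4(sn)^{-5}\le1$ to the expectation. This proves the variance bound.

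By Chebyshev's inequality, $y=\E X+1$ satisfies $y\le X+1+\sqrt{\Lambda y}$ with the stated probability. Solving for $\sqrt y$ gives \eqref{eq:U}.
\end{proof}

We now define the bounds. Let $\hat A$ and $\hat S$ be $t$ times the hold-out values of $A$ and $|S|$. With $d_H$ denoting distance in $H$, let
\[
\hat Z_k=\sum_{\{u,v\}:\,1\le d_H(u,v)\le k-2}w(u)w(v)\,t^{d_H(u,v)+1},\qquad
\hat N_k=\bigl|\{\{u,v\}:d_H(u,v)=k-1\}\bigr|.
\]
Put $a_k=s^2t^k$, $\xi=s^2\sqrt{btn/\delta}$, $\underline A=\max(\hat A-\xi,0)$, and
\begin{equation}\label{eq:Zbar}
\overline Z=\min_{2\le k\le b}\Bigl\{a_kU(\hat Z_k/a_k)+2s^2t^{2k}U(\hat N_k)^2\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:cert}
Let
\[
L_P=\frac{\underline A}{\underline A+\overline Z},\qquad L_R=\frac{\underline A}{\hat S+\xi}
\]
if $\mathcal E$ holds, and let $L_P=L_R=0$ otherwise. For every $\Delta$-bounded dataset, with probability at least $1-\delta$, both $\Prec\ge L_P$ and $\Rec\ge L_R$.
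\end{theorem}

The first term of \eqref{eq:Zbar} scales up the chains that the hold-out can measure. The second pays for the possibility that all longer chains belong to one snowball. Everything is computed by breadth-first search in components of size less than $b$.

\begin{proof}
If $\PP(\mathcal E)<\delta$ there is nothing to prove, so we may use Lemma~\ref{lem:var}. Fix one shortest path in $G$ for each connected pair. If this path survives, the pair has the same distance in $H$ as in $G$.

Fix $k$. Give the path of a pair $\{u,v\}$ at distance at most $k-2$ the coefficient $w(u)w(v)t^{e}/a_k\le1$, where $e$ is the number of entities that the path meets. Then $\E X=Z_k/a_k$ and $X\le\hat Z_k/a_k$. So \eqref{eq:U} gives $Z_k\le a_kU(\hat Z_k/a_k)$.

Next take the paths of pairs at distance $k-1$, with coefficient $1$. Then $\E X\ge p^kN_k$ and $X\le\hat N_k$. So \eqref{eq:U} gives $N_k\le t^kU(\hat N_k)$.

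Finally, $\hat A$ and $\hat S$ are unbiased with variance at most $tns^4/4$. Each of $A\ge\hat A-\xi$ and $|S|\le\hat S+\xi$ thus fails with probability at most $\delta/(2b)$.

We have used $2b$ inequalities. When all hold, Lemma~\ref{lem:split} gives $Z\le\overline Z$. The theorem follows from $\Prec\ge A/(A+Z)$ and $\Rec\ge A/|S|$.
\end{proof}

\section{Optimal Extrapolation Horizon}\label{sec:optimal}
To compare the reach of a bound with the true snowball size, we need a model of how the dataset grows.

A \emph{population} has a probability measure $\mu$ on entity types. An entity of type $x$ has fragments $(x,1),(x,2),\dots$ of prescribed sizes, with at most $s$ records in total. With positive probability, some fragment has at least two records. Let $Y$ be the set of fragment types, with measure $\nu=\mu\times\text{counting}$, so that $\nu(Y)\le s$. The population also has a symmetric measurable kernel $\kappa:Y^2\to[0,B]$, where $B\ge1$. It is normalized so that its integral operator $T$ on $L^2(\nu)$ has norm $1$.

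A dataset is drawn by sampling $n$ independent entity types. Fragments $y,y'$ of distinct entities are then linked independently with probability
\[
W(y,y')=\kappa(y,y')/n_c .
\]
This allows missed matches, and types of record that attract more false matches than others. The scale $n_c$ is the snowball size: under mild regularity, a linear-size component appears when $n/n_c$ exceeds $1$ \cite[Theorem 3.1]{BJR}. Our proofs do not use that fact.

Throughout this section the population and $\varepsilon,\delta\in(0,1)$ are fixed, $n\to\infty$, and
\[
m\le n,\qquad \rho:=n/n_c\le1-\varepsilon,\qquad \log n\le\Delta\le e^{o(\sqrt{\log n})}.
\]
Now $\PP$ includes the draw of the dataset, and ``whp'' means with probability tending to $1$. We call $L_P$ and $L_R$ \emph{tight} if $L_P\ge\Prec-o_P(1)$ and $L_R\ge\Rec-o_P(1)$.

The expected number of paths on $j$ fragments from distinct entities is at most
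\begin{equation}\label{eq:paths}
n^jn_c^{-(j-1)}\langle1,T^{j-1}1\rangle\le sn\rho^{j-1}.
\end{equation}
For fixed $j$ this count has variance $O(n\rho^{j-1})$, also when the fragment types are restricted. Indeed, two such paths that share an entity span $v\ge j$ entities and at least $v-1$ links, and such pairs contribute $O(n\rho^{v-1})$.

Call a component of $G$ \emph{regular} if it is a tree whose fragments come from distinct entities.

\begin{lemma}\label{lem:typical}
The following hold.
\begin{enumerate}
\item[(i)] Whp, $G$ has maximum degree at most $\Delta/2$ and all its components have fewer than $b$ fragments.
\item[(ii)] The expected number of irregular components is $O(1)$.
\item[(iii)] Whp $A=\Theta(n)$ and $Z=O(n)$, so $\Prec$ is at least a positive constant.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each degree is dominated by a binomial variable with mean at most $sB$, which gives the first claim.

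For the second, let $\rho_0=1-\varepsilon/2$ and $h=\sum_{g\ge0}\rho_0^gT^g1$. For $g\ge1$ we have $T^g1(y)=\langle\kappa(y,\cdot),T^{g-1}1\rangle\le sB$. Hence $1\le h\le C$ for a constant $C$, and $Th\le h/\rho_0$. By Hoeffding's inequality and a union bound, whp the types satisfy $\sum_vW(u,v)h(v)\le\theta h(u)$ for every fragment $u$, with a constant $\theta<1$.

Condition on such types and explore a component one fragment at a time. Let $\zeta_i$ be the total $h$-value of the new neighbors of the $i$th explored fragment $u_i$. For a small constant $\lambda>0$ and some $\theta'<1$,
\[
\E[e^{\lambda\zeta_i}\mid\text{past}]\le\exp\Bigl(\sum_vW(u_i,v)(e^{\lambda h(v)}-1)\Bigr)\le e^{\lambda\theta'h(u_i)} .
\]
If the component has at least $b$ fragments, then $\sum_{i\le b}(\zeta_i-h(u_i))\ge-C$. This has probability at most $e^{\lambda C-\lambda(1-\theta')b}=o(1/n)$.

(ii) An irregular component contains a path $u_1,\dots,u_j$ on distinct entities and one further link from $u_j$ to the entity of $u_1$. To see this, take a shortest path between two fragments of a common entity, or a cycle if there are no such fragments. By \eqref{eq:paths}, the expected number of these configurations is at most $\sum_jsn\rho^{j-1}\cdot sB/n_c=O(1)$.

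(iii) The claim on $A$ is the law of large numbers. Irregular components add $O_P(b^2)$ to $Z$. Regular ones add at most $s^2$ times the number of paths on distinct entities. For fixed $J$, Chebyshev's inequality shows that whp at most $2sn/\varepsilon$ of these paths have $j\le J$. By Markov's inequality, more than $n$ of them have $j>J$ with probability $O((1-\varepsilon)^J)$. Now let $J\to\infty$.
\end{proof}

\begin{lemma}\label{lem:tight}
If some $k=k(n)\in\{2,\dots,b\}$ satisfies
\begin{equation}\label{eq:cond}
t^k+n\rho^{k-1}=O\bigl(\sqrt n\,e^{-\sqrt{\log n}}\bigr),
\end{equation}
then $L_P$ and $L_R$ are tight.
\end{lemma}
\begin{proof}
We have $\Lambda=e^{o(\sqrt{\log n})}$ and $\xi=o(n)$. The event $\mathcal E$ holds whp, $\underline A=A+o_P(n)$, and $\hat S=|S|+o_P(n)$. A true pair in $R$ that is not inside a fragment lies in an irregular component, so $|R\cap S|=A+O_P(b^2)$. It remains to show $\overline Z\le Z+o_P(n)$.

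By \eqref{eq:paths}, regular components contribute at most $p^ksn\rho^{k-1}$ to $\E\hat N_k$. Irregular ones contribute $O_P(b^2)$ to $\hat N_k$. Since $U(x)\le2(x+1+\Lambda)$,
\[
t^kU(\hat N_k)=O_P(n\rho^{k-1}+t^k\Lambda)=o_P(\sqrt n).
\]
So the second term of \eqref{eq:Zbar} is $o_P(n)$.

For the first term, condition on a dataset satisfying (i) and (iii) of Lemma~\ref{lem:typical}. Let $X$ be the variable used for $Z_k$ in the proof of Theorem~\ref{thm:cert}. By Lemma~\ref{lem:var}, $a_kX$ has mean $Z_k\le Z$ and variance at most $\Lambda a_k(Z+a_k)=o(n^2)$. Regular components contribute equally to $\hat Z_k$ and $a_kX$, and irregular ones contribute $O_P(a_kb^2)$ to $\hat Z_k$. Thus $\hat Z_k\le Z+o_P(n)$, and
\[
a_kU(\hat Z_k/a_k)=\Bigl(\sqrt{\hat Z_k+a_k}+\sqrt{a_k\Lambda}\Bigr)^2\le Z+o_P(n).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mean}
For every population the following hold.
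\begin{enumerate}
\item[(a)] If $n\le(1-\varepsilon)\sqrt{mn_c}$ and $\log(n/m)=o(\sqrt{\log n})$, then $L_P$ and $L_R$ are tight.
\item[(b)] If $n\ge(1+\varepsilon)\sqrt{mn_c}$, then every $\delta$-valid bound $L$ and every $\eta>0$ satisfy
\[
\liminf\PP(L\le\eta)>0 .
\]
If also $m=o(n)$, then $\PP(L>\eta)\le\delta+o(1)$.
\end{enumerate}
\end{theorem}

In part (b) the true precision is still bounded away from $0$, by Lemma~\ref{lem:typical}. The last inequality says that no bound does better than ignoring the data and lying with probability $\delta$. Part (b) holds even if $L$ is designed for this particular population and is shown the types of the held-out entities.

\begin{proof}
\emph{Part (a).} Let $\rho_1=(1-\varepsilon)^2/t$, so that $\rho\le\rho_1$, and let $D=e^{\sqrt{\log n}}$. Take the least $k$ with $\rho_1^{k-1}\le1/(D\sqrt n)$. Then $n\rho^{k-1}\le\sqrt n/D$ and $k=O(\log n)$. Also $k/\sqrt{\log n}\to\infty$, because $\log(1/\rho_1)=o(\sqrt{\log n})$. By minimality of $k$,
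\[
t^k\le t^2(1-\varepsilon)^{2k-4}D\sqrt n\le\sqrt n/D
\]
for large $n$. Lemma~\ref{lem:tight} applies.

\emph{Part (b), construction.} The operator $T$ is compact and self-adjoint, and its kernel is nonnegative. It therefore has an eigenfunction $\varphi\ge0$ with $T\varphi=\varphi$ and $\|\varphi\|_2=1$. Let $K=\lceil s\sqrt{n/\eta}\rceil+1$.

Define a second law $\QQ$ on datasets. Choose a uniformly random sequence $\omega$ of $K$ distinct entities. Draw their types, with one distinguished fragment each, from the density
\[
f(y_1,\dots,y_K)=\varphi(y_1)\,\kappa(y_1,y_2)\cdots\kappa(y_{K-1},y_K)\,\varphi(y_K)
\]
with respect to $\nu^K$. Draw the other types and all links as under $\PP$. Then add the links between consecutive distinguished fragments.

Under $\QQ$ we have $|R|\ge\binom K2$ and $|S|\le ns^2/2$, so $\Prec\le\eta$. The dataset is whp $\Delta$-bounded, as in Lemma~\ref{lem:typical}(i). Validity gives
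\begin{equation}\label{eq:valid}
\QQ(L>\eta)\le\delta+o(1).
\end{equation}
Let $\mathcal L$ be the likelihood ratio of $\QQ$ to $\PP$ for the hold-out, including its set $V$ of entities and their types. We will show that
\begin{equation}\label{eq:second}
\E\mathcal L^2\le e^{O(m/n)} .
\end{equation}
This suffices. Cauchy--Schwarz gives $\QQ(L\le\eta)^2\le\PP(L\le\eta)\,\E\mathcal L^2$, which with \eqref{eq:valid} is the first claim. If $m=o(n)$, then $\E|\mathcal L-1|\to0$, which with \eqref{eq:valid} is the second.

\emph{Marginals of the chain.} Put $C_0=sB^2$. By Cauchy--Schwarz and $\|T\|=1$, we have $\varphi^2\le C_0$, and the kernel $\kappa^{(g)}$ of $T^g$ is at most $C_0$ for every $g\ge1$. The marginal of $f$ on positions $i_1<\dots<i_z$ is
\[
\varphi(y_{i_1})\prod_{l<z}\kappa^{(i_{l+1}-i_l)}(y_{i_l},y_{i_{l+1}})\;\varphi(y_{i_z}).
\]
View $\omega$ as a path on entities. If $(I,F)$ is a subgraph of this path with $c$ components, the marginal on $I$ therefore satisfies
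\begin{equation}\label{eq:marg}
f_I\le C_0^{\,c}\prod_{e\in F}\kappa(e).
\end{equation}

\emph{Two copies of the chain.} We have $\mathcal L=\E_\omega\mathcal L_\omega$, where
\[
\mathcal L_\omega=\sum_af_{\omega\cap V}(x,a)\prod_e\frac{\mathbf 1\{e\in H\}}{W(e)} .
\]
Here $x$ lists the observed types, $a$ ranges over choices of distinguished fragments in $\omega\cap V$, and $e$ ranges over the resulting planted links inside the hold-out. Terms with some $W(e)=0$ have $f_{\omega\cap V}=0$ and are omitted.

Fix $V,\omega,\omega'$, and let $I=\omega\cap\omega'\cap V$. Averaging over the links leaves a factor $1/W(e)$ only for links planted by both copies. Integrating out the entities outside $I$ then gives
\[
\E[\mathcal L_\omega\mathcal L_{\omega'}\mid V]=\int\sum_{a,a'}f_I(x,a)f'_I(x,a')\prod_{e\text{ common}}\frac1{W(e)}\;d\mu^I(x),
\]
where $f'_I$ is the marginal for $\omega'$.

Group the terms by the set $F$ of entity pairs that carry a common link. The graph $(I,F)$ is a union of paths contained in both $\omega$ and $\omega'$. Say it has $z$ vertices and $c$ components. By \eqref{eq:marg}, each term is at most $C_0^{2c}n_c^{z-c}\prod_{e\in F}\kappa(e)$. The choices $a$ and $a'$ agree at every non-isolated vertex. After summing and integrating, a component with $l\ge1$ edges thus contributes $\langle1,T^l1\rangle\le s$, and an isolated vertex contributes at most $s^2$. With $C_1=s^2C_0^2$ we obtain
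\[
\E\mathcal L^2\le\sum_\Phi p^{z}\,\Pr(\Phi\subseteq\omega)^2\,C_1^{\,c}\,n_c^{z-c},
\]
where $\Phi$ ranges over vertex-disjoint unions of paths on $z\le K$ of the $n$ entities.

\emph{Summation.} Write $(n)_z=n(n-1)\cdots(n-z+1)\ge(n-K)^z$. Each component of $\Phi$ has at most $2K$ placements along $\omega$, so $\Pr(\Phi\subseteq\omega)\le(2K)^c/(n)_z$. Every $\Phi$ arises in at least $c!$ ways by cutting a sequence of $z$ distinct entities into blocks of lengths $z_1,\dots,z_c\ge1$. Therefore
\[
\E\mathcal L^2\le\sum_{c\ge0}\frac1{c!}\Biggl(4C_1K^2\sum_{j\ge1}\frac{p^jn_c^{j-1}}{(n-K)^j}\Biggr)^{c}.
\]
The inner series is geometric, with ratio
\[
\frac{pn_c}{n-K}=(1+o(1))\frac{mn_c}{n^2}\le(1+\varepsilon)^{-2}+o(1).
\]
Hence $\E\mathcal L^2\le\exp(O(K^2p/n))$. Since $K^2=O(n)$, this is \eqref{eq:second}.
\end{proof}

When the hold-out is polynomially smaller than the dataset, only chains of bounded length are seen. Chain lengths are integers, and the threshold becomes a staircase.

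\begin{theorem}\label{thm:poly}
Let $m=n^{1-\alpha}$ and $n_c=n^{1+\beta}$, with fixed $\alpha\in(0,1)$ and $\beta>0$. For every population the following hold.
\begin{enumerate}
\item[(a)] If $k\alpha<\frac12<(k-1)\beta$ for some integer $k$, then $L_P$ and $L_R$ are tight.
\item[(b)] If $(j-1)\beta<\frac12<(j+1)\alpha$ for some integer $j\ge1$, then $\PP(L>\eta)\le\delta+o(1)$ for every $\delta$-valid bound $L$ and every $\eta>0$.
\end{enumerate}
\end{theorem}

Unless $1/(2\alpha)$ or $1/(2\beta)$ is an integer, one of the two cases applies: take $k=j=\max(1,\lfloor1/(2\alpha)\rfloor)$. The case $j=1$ shows that $m\ge n^{3/4-o(1)}$ is necessary however rare false matches are.

\begin{proof}
Part (a) is immediate from \eqref{eq:cond}. For part (b) we rebuild short chains that already exist into one long chain. Let $K$ be as in the previous proof.

\emph{Supply of chains.} The \emph{kind} of a fragment is its size together with the sizes of the other fragments of its entity. There are finitely many kinds, so $\kappa$ has positive integral over $\sigma\times\tau$ for some kinds $\sigma,\tau$, possibly equal. Let $\Pi[i,i']$ be the following dataset. It has one entity at each position $i,\dots,i'$. Its only links form a path through one fragment of each entity, of kind $\sigma$ at odd positions and $\tau$ at even positions. It is empty if $i'<i$.

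The integral of $\kappa(y_1,y_2)\cdots\kappa(y_{j-1},y_j)$ over either alternating sequence of kinds is positive. Indeed, the alternating Markov chain whose consecutive pairs have density proportional to $\kappa$ on $\sigma\times\tau$ has a density supported where this product is positive. So each alternating path count has mean $\Theta(n\rho^{j-1})$, which is much larger than $K$, and variance of at most the same order. In expectation only $O(n\rho^j)$ of these paths have a further link touching their entities. Hence whp the dataset contains disjoint copies of
\[
\Pi[1,j],\ \Pi[2,j+1],\ \dots,\ \Pi[K-j+1,K],
\]
none linked to anything else. Fix such a dataset that is also $\Delta$-bounded.

\emph{Rebuilding.} For $i=j,\dots,K-1$ in turn, make the replacement
\[
\Pi[1,i]\sqcup\Pi[i-j+2,\,i+1]\quad\longrightarrow\quad\Pi[1,i+1]\sqcup\Pi[i-j+2,\,i].
\]
The final dataset has $n$ entities, is $\Delta$-bounded, and contains $\Pi[1,K]$. Its precision is at most $\eta$.

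Consider one replacement, and draw each side as two rows aligned by position. Suppose one of the $j+1$ positions $i-j+1,\dots,i+1$ has no sampled entity, and let $q$ be the first such position. Exchange the two rows at all positions after $q$. This preserves the number of sampled entities at each position, so it is a probability-preserving bijection between such samples of the two sides. No sampled link touches position $q$, so the two hold-outs are isomorphic.

The probability that no such $q$ exists is at most $(2p)^{j+1}$. The hold-out laws of the first and last datasets therefore differ in total variation by at most $K(2p)^{j+1}=o(1)$. Validity for the last dataset completes the proof.
\end{proof}

The two constructions above are not i.i.d.\ samples of entities, so one might hope that an i.i.d.\ assumption removes the limit. Define an \emph{i.i.d.\ source} like a population, but with arbitrary measurable link probabilities and with all its data allowed to depend on $n$.

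\begin{theorem}\label{thm:iid}
There is a constant $C=C(s,B)$ with the following property. Suppose that, for every i.i.d.\ source, the probability that the dataset is $\Delta$-bounded and $L>\Prec$ is at most $\delta$. If $n\ge C\sqrt{mn_c}$ and $m=o(n)$, then $\PP(L>\eta)\le\delta+o(1)$ for every population and every $\eta>0$.
\end{theorem}
\begin{proof}
Let $\lambda=20sB$, and let $K$ be an integer close to a large constant multiple of $\sqrt n$. Give each entity a hidden flag with probability $K/n$. Between fragments of distinct flagged entities, add extra links independently with probability $\lambda\kappa/K$. This is an i.i.d.\ source, and it is whp $\Delta$-bounded as in Lemma~\ref{lem:typical}(i).

\emph{The source snowballs.} We have $\iint\kappa\ge\iint\kappa^2/B\ge1/B$. By Chebyshev's inequality, whp there are at most $2sK$ flagged fragments and at least $4sK$ extra links. Some component of the extra links then has at least twice as many links as fragments. For a small $c=c(s,B)>0$, the probability that some $j\le cK$ flagged fragments span $2j$ extra links is at most
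\[
\sum_{1\le j\le cK}\binom{2sK}{j}\binom{j^2}{2j}\Bigl(\frac{\lambda B}K\Bigr)^{2j}\le\sum_{1\le j\le cK}\bigl(O(j/K)\bigr)^j=o(1).
\]
So whp there is a component with at least $cK$ fragments. If $K/\sqrt n$ is large enough, this forces $\Prec\le\eta$.

\emph{The hold-out does not show it.} Let $\mathcal F$ be the event that the extra links inside the hold-out form a forest on entities, where two parallel links count as a cycle. It fails with probability at most $\sum_{j\ge2}(pK)^j(s^2\lambda B/K)^j=o(1)$. Let $\mathcal L$ be the density, with respect to $\PP$, of the hold-out law restricted to $\mathcal F$. As before, $V$ and the original types are included. Then $\E\mathcal L\to1$.

Take two independent copies of the flags and extra links. Their common links form a forest $F$, so
\[
\E\mathcal L^2\le\E\sum_F\Pr(F\text{ consists of extra links}\mid\text{types})^2\prod_{e\in F}\frac1{W(e)},
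\]
where $F$ ranges over forests of possible links inside $V$. There are at most $\binom njj^{j-2}s^{2(j-1)}\le(en)^js^{2(j-1)}$ trees on $j$ entities. Each tree of $F$ contributes a factor of at most $p^j(K/n)^{2j}(\lambda^2Bn_c/K^2)^{j-1}$. Thus
\[
\log\E\mathcal L^2\le\frac{emK^2}{n^2}\sum_{j\ge2}\Bigl(es^2\lambda^2B\,\frac{mn_c}{n^2}\Bigr)^{j-1}.
\]
For $C^2=2es^2\lambda^2B$ this is $O(m/n)=o(1)$. The two hold-out laws are therefore within $o(1)$ in total variation, and the claim follows.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Uniform False Matches}
Let every entity consist of two records that match each other, and link each pair of entities with probability $1/n_c$. Then $A=n$, and the path counts in the proof of Lemma~\ref{lem:typical} give $Z=2n\rho/(1-\rho)+o_P(n)$. Hence
\[
\Prec=\frac{1-\rho}{1+\rho}+o_P(1).
\]
Take $m=n_c/100$, so that the horizon is $10m$, and let $m\to\infty$. At $n=9m$ the bound $L_P$ certifies the true precision, about $0.83$. At $n=11m$ the true precision is about $0.80$, yet no valid bound reports even $0.01$ with probability tending to $1$.

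\subsection{Tuning a Match Threshold}
Given $q$ candidate thresholds, each yielding a $\Delta$-bounded dataset, apply Theorem~\ref{thm:cert} to each with $\delta/q$. Choose the candidate with the largest harmonic mean of $L_P$ and $L_R$. By a union bound, this is a valid lower bound on the $F_1$ score of the chosen system.

In the range of Theorem~\ref{thm:mean}(a), and for fixed $q$, the choice is asymptotically at least as good as every candidate with $n_c\ge(1+\varepsilon)n^2/m$. By part (b), no method reliably certifies a candidate with $(1+\varepsilon)n\le n_c\le(1-\varepsilon)n^2/m$. To extrapolate by a factor $t$, the false match rate must be $t$ times lower than the rate that would cause a snowball.

The hold-out also gives a direct reading of its own reach. Suppose $\mathcal E$ holds and every shortest path in $H$ has at most $\ell$ fragments. Then $\hat N_{\ell+1}=0$, and the second term of \eqref{eq:Zbar} is $t^{2\ell+2}n^{o(1)}$. This is negligible up to $n=m^{1+1/(2\ell+1)-o(1)}$. A hold-out with no false match has $\ell=1$ and reaches $m^{4/3-o(1)}$. By Theorem~\ref{thm:poly}(b), the exponent $4/3$ cannot be improved.

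\section{Conclusions}
A labeled hold-out can certify pairwise precision on a larger dataset that it has never seen, but only up to the geometric mean of its own size and the snowball size. One bound, built from distances in the hold-out, reaches this limit for every population in our model. It also attains the optimal exponents for polynomially small hold-outs.

The results have limits. The factor $\Lambda$ was not optimized and is too large for practical sample sizes, and we ran no experiments. The sharp horizon assumes conditionally independent false matches, although validity does not. For ratios $n/m$ between the ranges of Theorems~\ref{thm:mean}(a) and~\ref{thm:poly}, Lemma~\ref{lem:tight} and Theorem~\ref{thm:mean}(b) both apply, but we have not shown that they meet. The best constant in Theorem~\ref{thm:iid} is also open.

Finally, the impossibility results concern a black-box match function observed on a hold-out. A guarantee beyond the horizon needs further information, such as known geometric structure in the match function or an audit of the deployed output.

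\end{document}
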